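# Online Prediction with Perfect Privacy and Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when $N$ experts and a learner must hide their predictions and losses from one another. Sakuma and Arai (2010) obtained regret $\sqrt{2T\ln N}+O(1)$ in this setting with public-key encryption, sending at least one ciphertext per expert per step. We give a protocol with smaller regret that is perfectly private against any $\tau<n/2$ of the $n=N+1$ semi-honest parties. For $Y$ possible outcomes and long horizons it sends $O(N^2\log Y/(n-2\tau))$ bits per step, preparation included; adaptive environments add a term logarithmic in $T$. For binary outcomes and 49% collusion, this is a constant number of bits per expert. We also prove lower bounds that hold for every prediction algorithm. The condition $\tau<n/2$ is necessary, and the communication is optimal up to a constant factor when $\tau/n$ is bounded away from $1/2$ or $Y\ge 2N^{1+\Omega(1)}$.

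## 1. Introduction

In online prediction, a learner forecasts a sequence of outcomes with the help of $N$ experts. Its regret is the amount by which its total loss exceeds that of the best expert. In the *private information model* of Sakuma and Arai (2010), no party may observe the predictions or losses of another. Their main theorem says that exponential weighting can still be run in this model, with regret $\sqrt{2T\ln N}+O(1)$. Two situations show why one may want more.

**Forecasting among rivals.** Many firms pool their forecasts, and some of them may compare the messages they receive. How much communication does protection against a large coalition require?

**Long-lived records.** Forecasts derived from medical data may stay sensitive longer than a cryptosystem stays secure. Can they be protected unconditionally, at about the cost of sending them in the clear?

We address both questions. Like Sakuma and Arai, we require that the computation reveal nothing beyond its output. Limiting what the output itself reveals is a separate problem, for which Asi et al. (2026) obtain near-optimal regret under differential privacy.

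*Table 1.* Regret and communication for the zero-one loss, long horizons and oblivious environments. Here $g=n-2\tau$.

| procedure | regret | privacy | bits per step |
|---|---|---|---|
| Sakuma & Arai (2010) | $\sqrt{2T\ln N}+O(1)$ | computational | at least $N$ ciphertexts |
| general secure computation | $\sqrt{(T/2)\ln N}+O(1)$ | unconditional, $\tau<n/2$ | $N^2\,\mathrm{polylog}(NTY)$ |
| Theorems 1 and 2 | $\sqrt{(T/2)\ln N}+1$ | perfect, $\tau<n/2$ | $O(N^2\log Y/g)$ |
| any protocol (Theorem 3) | $\le 10^{-4}T$ | statistical | $\Omega(N\log Y)$ |
| any protocol, $Y\ge2N$ (Theorem 3) | $\le 10^{-4}T/N$ | statistical | $\Omega(N^2\log(Y/N)/g)$ |

### 1.1. Related Work

Sakuma and Arai select an expert by rejection sampling, using either secure function evaluation or homomorphic encryption. The second protocol does not resist collusion: the learner and the expert who shuffles the ciphertexts can together identify the selected expert.

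With an honest majority, any algorithm can be run with perfect privacy (Ben-Or et al., 1988), so the issue is the cost. General protocols send $O(n)$ bits per gate (Polychroniadou & Song, 2021), which is at least quadratic in $N$ per step. Escudero et al. (2022) and Hu et al. (2024) move this factor $n$ into preprocessing. When $\tau/n$ is bounded away from $1/2$, Goyal et al. (2021) need $O(1)$ field elements per gate, amortized over a large circuit. Even if their additive overheads are ignored, supplying $N$ predictions and $N$ weights of $\log(NT)$ bits at every step costs $\Omega(N\log(NTY))$ bits.

Damgård et al. (2019) showed that the overhead of general protocols is unavoidable for specially constructed functions; see also Damgård et al. (2021). Data et al. (2016) proved three-party lower bounds for a prescribed randomized function. Such results leave open whether a different prediction algorithm could be cheaper to compute securely.

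### 1.2. Our Contribution

First, we introduce the *audited roulette*, a way to sample from exponential weights in which all the randomness for a long block of steps is drawn in advance. Within the block, the losses affect the selection through only three bits. This yields the protocol of Theorems 1 and 2 (Section 5). Second, we derive communication lower bounds from small regret and privacy alone (Theorem 3, Section 6).

The regret constant $\sqrt{1/2}$ is classical, and the tools of Section 4 adapt known techniques. The new parts are the sampler, the communication bound it gives, and the lower bounds.

## 2. Preliminaries

Let $N,Y\ge2$, let $\mathcal Y=\{1,\dots,Y\}$, and let $\ell:\mathcal Y^2\to[0,1]$ be a loss function. The horizon $T$ is known. We write $\log$ for $\log_2$ and $\mathrm{TV}$ for total variation distance. Step $t$ proceeds as follows.

1. The environment chooses predictions $y_{1,t},\dots,y_{N,t}$ and an outcome $y_t$. Expert $i$ receives $y_{i,t}$.
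2. The parties communicate, and the learner outputs $\hat y_t$.
3. The outcome is announced to everyone, and the parties may communicate again.

An *adaptive* environment may use $\hat y_1,\dots,\hat y_{t-1}$ in its choice. An *oblivious* one fixes the whole input $(x,y)$ in advance, where $x=(y_{i,t})$ and $y=(y_t)$. Put $\ell_{i,t}=\ell(y_{i,t},y_t)$ and $L_{i,t}=\sum_{s\le t}\ell_{i,s}$. The regret is
$$\mathbb E\Big[\sum_t\ell(\hat y_t,y_t)-\min_iL_{i,T}\Big].$$

For every loss sequence and $\eta>0$, the probability vectors $p^*_{i,t}\propto e^{-\eta L_{i,t-1}}$ satisfy
$$\sum_t\langle p_t^*,\ell_t\rangle-\min_iL_{i,T}\le\frac{\ln N}{\eta}+\frac{\eta T}{8}\tag{1}$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

## 3. Privacy in Online Prediction

### 3.1. Communication Model

The learner is party $0$, and $n=N+1$. The parties have independent private coins and pairwise private channels. There is no trusted setup. Each step has a fixed schedule of synchronous rounds, and all parties follow the protocol.

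As in Data et al. (2016), the transcript of a channel is a string from a prefix-free set and determines the messages of every round. Hence a given collection of channels has at most $2^L$ joint transcripts of total length at most $L$.

**Definition 1.** *The cost of a protocol is the expected total length of its transcripts, maximized over inputs and divided by $T$.*

### 3.2. Private Information Model

Write $Z=(\hat y_1,\dots,\hat y_T)$. The view $V_C$ of a coalition $C$ consists of its predictions $x_C$, the outcomes, its coins and its messages. Let $Z_C=Z$ if $C$ contains the learner, and let $Z_C$ be empty otherwise.

**Definition 2.** *A protocol is $(\tau,\delta)$-private if every $C$ with $|C|\le\tau$ has a randomized simulator such that, for every input,*
$$\mathrm{TV}\big((V_C,Z),\ (\mathsf{Sim}_C(x_C,y,Z_C),Z)\big)\le\delta.$$
*It is perfectly $\tau$-private if $\delta=0$.*

This is the usual simulation form of Statement 1 of Sakuma and Arai, extended to coalitions of unlimited computing power. In particular, experts learn nothing about the learner's random choices.

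Perfect privacy carries over to adaptive environments. Indeed, once the environment's coins are fixed, a value of $(V_C,Z)$ has the same probability as under the fixed input with which the environment answers $Z$.

### 3.3. Our Approach

Secure computation is cheap when many copies of a circuit are evaluated together. The steps of online prediction cannot be grouped in this way, because each must finish before the next begins. We therefore group their preparation.

At the start of a block, we secretly draw candidate experts for all of its steps. Their distribution soon becomes outdated, and rejection sampling corrects it. Rejection seems to require each candidate's loss since the block began. We replace that loss by a Poisson number of inspections of single bits, and three inspections almost always suffice for the whole block. Each step then reduces to a few linear forms with hidden coefficients, which can be prepared in advance.

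## 4. Cryptographic Tools

In Sections 4 and 5, $1\le\tau<n/2$ and $g=n-2\tau$, and coalitions have at most $\tau$ members. Linear algebra is over $\mathbb F_2$.

A subprotocol is *private* if the law of each coalition's view, given all parties' inputs and outputs, depends only on its own inputs and outputs. In a proof of perfect privacy, such a subprotocol may be replaced by a trusted party (Canetti, 2000).

**Lemma 1.** *For $M\ge N$ there are $\beta=O(M/n)$ and matrices $G_0,\dots,G_N\in\mathbb F_2^{\beta\times M}$ with the following property. For every set $H$ of more than $n/2$ parties, the map $(\alpha_i)_{i\in H}\mapsto\sum_{i\in H}G_i^\top\alpha_i$ is onto $\mathbb F_2^M$.*

*Proof.* Choose the matrices uniformly, with $\beta=\lceil2(M+n)/n\rceil$. The property fails only if some $z\ne0$ and some such $H$ have $G_iz=0$ for all $i\in H$. This has probability less than $2^{M+n}2^{-\beta n/2}\le1$. □

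We fix these matrices as part of the protocol.

### 4.1. Secure Evaluation of Many Copies of a Circuit

The first lemma follows the method of Damgård and Nielsen (2007).

**Lemma 2.** *Let $\Lambda(\xi,\omega)$ be a fixed linear map, where $\omega$ is a hidden uniform string. Suppose that $\xi$ and the output have $D$ bits in total, each assigned to a party. Then $K$ successive evaluations can be performed privately with $O((K+n)D)$ bits.*

*Proof.* Let $V$ be the vector space of pairs $(r,\Lambda(r,\omega))$. Apply Lemma 1 with $M=n$, so that $\beta=O(1)$. Each party draws $\beta$ uniform elements of $V$ and sends every party its coordinates. Applying $\sum_iG_i^\top$ coordinatewise gives $n$ independent uniform elements of $V$, at a cost of $O(nD)$ bits.

To see that this is private, write $V=V_0\oplus V_1$, where $V_0$ is the subspace vanishing on the coalition's coordinates. The view consists of the coalition's own elements and the $V_1$-components of the others. It determines the $V_1$-components of the results. By Lemma 1, their $V_0$-components are uniform and independent of the view. Conditioning on all the results therefore affects the view only through the coalition's coordinates.

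Each evaluation consumes one element of $V$. The parties send $z=\xi+r$ to the learner, who distributes the coordinates of $\Lambda(z,0)$. Adding $\Lambda(r,\omega)$ gives $\Lambda(\xi,\omega)$. Given all inputs and outputs, $z$ is uniform. The coalition's view is a function of $z$ and its own inputs and outputs. □

In our circuits, XOR gates and public constants are free. The *size* counts input bits, output bits, hidden uniform bits, and inner-product gates $\sum_l a_lb_l$ of any length. Each input and output belongs to one party.

We use the following result of Cascudo et al. (2018). For every $\kappa\ge1$ there are $m$ with $\kappa\le m=O(\kappa)$ and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^\kappa\to\mathbb F_{2^m}$ and $\psi:\mathbb F_{2^m}\to\mathbb F_2^\kappa$ such that $\psi(\phi(a)\phi(b))$ is the coordinatewise product of $a$ and $b$. We combine it with the packed secret sharing of Franklin and Yung (1992).

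**Lemma 3.** *Let circuits $\mathcal C_0,\mathcal C_1$ have sizes $S_0,S_1$, where $\mathcal C_1$ may read the wires of $\mathcal C_0$ for free. Consider one copy of $\mathcal C_0$ and $B$ copies of $\mathcal C_1$, each with its own inputs, random bits and constants. They can be evaluated privately with*
$$O\big(BS_1n/g+(S_0+S_1+n)\,n\log n\big)\ \text{bits}.$$

*Proof.* Take $\kappa=\lceil\log 2n\rceil$, $k=\lceil g/2\rceil$ and $P=k\kappa$. Choose distinct points of $\mathbb F_{2^m}$: one for each party and $k$ extra points. A *sharing* of the $P$ bits $(\xi_1,\dots,\xi_k)\in(\mathbb F_2^\kappa)^k$ is a polynomial of degree less than $\tau+k$ with values $\phi(\xi_1),\dots,\phi(\xi_k)$ at the extra points. Each party holds the value at its own point. A sharing is *fresh* if it is uniform subject to these conditions. Any $\tau$ shares of a fresh sharing are uniform.

Represent each wire by a sharing. In $\mathcal C_0$, all $P$ positions carry the same bit. In $\mathcal C_1$, they belong to $P$ different copies. XOR gates and constants are handled locally, and the other gates as follows.

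- *Input.* The owner distributes a fresh sharing.
- *Random bit.* A fresh sharing of $P$ independent uniform bits, or of $P$ copies of one uniform bit, is a linear function of hidden uniform bits. Apply Lemma 2.
- *Inner product.* Each party computes the inner product of its shares. The results determine a polynomial of degree at most $2(\tau+k-1)\le n-1$. Applying $\psi$ to its values at the extra points gives the required bits. A fresh sharing of these bits is thus linear in the local results and in hidden uniform bits. Apply Lemma 2.
- *Output.* Multiply the wire by the public indicator of the positions in use, using an inner-product gate. Send the resulting fresh sharing to the recipient.

Each gate costs $O(nm)$ bits, and $S_0+\lceil B/P\rceil S_1$ gates are evaluated. Lemma 2 is used for only three maps, which adds $O(n^2m)$ bits. Since $m=O(\log n)$ and $m/P=O(1/g)$, the bound follows.

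Given all wire values, the fresh sharings are independent. A coalition sees whole sharings of its own inputs and outputs, and uniform shares of the rest. This proves privacy. □

### 4.2. Hidden Linear Forms

Let $f(\xi)=\langle a,\xi\rangle+c$ be a form on $M\ge N$ bits, each of which will be held by an expert. No party is to learn $a$ or $c$. A *ticket* for $f$ consists of:

- a uniform $r\in\mathbb F_2^M$, whose coordinates go to the holders of the corresponding bits of $\xi$;
- vectors $\alpha_0,\dots,\alpha_N\in\mathbb F_2^\beta$, uniform subject to $\sum_iG_i^\top\alpha_i=a$;
- bits $\gamma_0,\dots,\gamma_N$, uniform subject to $\sum_i\gamma_i=\langle a,r\rangle+c$.

The three draws use independent randomness, and party $i$ receives $(\alpha_i,\gamma_i)$. Given wires carrying $a$ and $c$, a circuit of size $O(M)$ produces a ticket. Here $\alpha$ is a linear function of $a$ and of at most $\beta n$ random bits.

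To evaluate $f$, the experts send $z=\xi+r$ to the learner. The learner sends $G_iz$ to party $i$, who replies with $\sigma_i=\langle\alpha_i,G_iz\rangle+\gamma_i$. Such masking goes back to Beaver (1991), and Escudero et al. (2022) also let one party encode the masked values.

**Lemma 4.** *The evaluation takes three rounds and $O(M)$ bits, and $\sum_i\sigma_i=f(\xi)$. For fixed $a,c,\xi$, the law of a coalition's part of the ticket and its messages depends only on its bits of $\xi$ and, if it contains the learner, on $f(\xi)$. Its part of an unused ticket is uniform.*

*Proof.* We have $\sum_i\sigma_i=\langle a,z\rangle+\langle a,r\rangle+c=f(\xi)$. The vector $z$ is uniform. By Lemma 1, $\alpha_C$ is uniform, and it is independent of $z$. Given $(r,\alpha)$, the vector $\sigma$ is uniform subject to having sum $f(\xi)$. In particular, $\sigma_C$ is uniform.

The view is a function of the coalition's input bits and $(z,\alpha_C,\sigma)$. If the coalition does not contain the learner, $\sigma_C$ suffices in place of $\sigma$. For an unused ticket, $\gamma_C$ is uniform given $(r,\alpha)$, which gives the last claim. □

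## 5. Online Prediction in the Private Information Model

Fix an integer $w\ge\log Y$ and encode predictions by $w$ bits. Let $\varepsilon=0$ if all values of $\ell$ are multiples of $2^{-w}$, as for the zero-one loss. Otherwise let $\varepsilon=2^{-w}$. Define
$$\eta=\sqrt{\frac{4\ln N}{(1/2+\varepsilon)T}},\qquad \tilde L_{i,t}=2^{-w}\lfloor2^wL_{i,t}\rfloor,\qquad p_{i,t}\propto e^{-\eta\tilde L_{i,t-1}}.$$

Each increment of $\tilde L_{i,t}$ is a multiple of $2^{-w}$ in $[0,1]$. Expert $i$ can therefore compute bits $d_{i,t,k}$ with
$$\tilde L_{i,t}-\tilde L_{i,t-1}=\sum_{k=1}^{w+1}\chi_k\,d_{i,t,k},\qquad \chi_k=2^{-\min(k,w)},\tag{2}$$
where the sum is over the reals. Note that $\chi$ is a probability vector.

Let $B$ be the largest power of two with $4\eta B^2\le T^{-1/4}$, or $B=1$ if no integer $B\ge1$ qualifies. Since $T^{-1/2}\le\eta\le\sqrt{8\ln N/T}$,
$$B\le T\qquad\text{and}\qquad B=\Omega\big(T^{1/8}/(\ln N)^{1/4}\big).\tag{3}$$
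Divide time into blocks of $B$ steps, the last of which may be cut short. Inside a block we number the steps $s=1,\dots,B$, and index $p$ and $d$ accordingly.

### 5.1. Audited Roulette

We first describe the sampler without regard to privacy. It builds on the rejection sampling of Sakuma and Arai. The idea of keeping an old sample with probability equal to its ratio of weights is from Geulen et al. (2010).

> 1. Before the block, draw independent *candidates* $I_{s,j}\sim p_1$ for $s\le B$ and $j\le4$.
> 2. Draw $\nu\sim\mathrm{Poisson}(4\eta B^2)$ and three independent *audits* $(s_h,j_h,u_h,k_h)$, $h=1,2,3$. The triple $(s_h,j_h,u_h)$ is uniform on $[B]\times[4]\times[B]$, and $k_h\sim\chi$ is independent of it. Audit $h$ is *active* if $h\le\nu$. Write $J_h=I_{s_h,j_h}$.
> 3. An active audit *strikes* candidate $(s_h,j_h)$ if $u_h<s_h$ and $d_{J_h,u_h,k_h}=1$.
> 4. At step $s$, follow expert $I_{s,j}$ for the least $j$ such that $(s,j)$ is not struck.

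*Figure 1.* Audited roulette for one block.

With four candidates and three audits, some candidate always remains. We allow finite precision: each candidate's law may differ from $p_1$ by $1/(16BT)$ in total variation, and the law of $\min(\nu,3)$ may be off by $1/(8T)$.

**Lemma 5.** *Fix an adaptive environment and the history before a block. Audited roulette can be coupled with a learner who draws a fresh expert from $p_s$ at every step, so that the two runs of the block agree except with probability $1/(2T)$.*

*Proof.* Consider an ideal version with exact distributions and $\nu$ active audits, however large $\nu$ is. If all four candidates of step $s$ are struck, it draws directly from $p_s$.

By Poisson splitting, the numbers of audits with the various labels $(s,j,u,k)$ are independent Poisson variables with means $\eta\chi_k$. Predictions before step $s$ do not use candidates or audits whose first index is $s$. These candidates and audits are therefore independent of the history and of the environment's choice at step $s$.

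Given that history and choice, the four trials are independent and identically distributed. By (2), each yields expert $i$, not struck, with probability
$$p_{i,1}\exp\Big(-\eta\sum_{u<s}\sum_k\chi_kd_{i,u,k}\Big),$$
which is proportional to $p_{i,s}$. Hence the ideal version selects an expert with conditional law exactly $p_s$.

If $B=1$, nothing is ever struck. Otherwise, keeping only three audits matters with probability at most
$$\Pr[\nu\ge4]\le(4\eta B^2)^4/24\le1/(24T).$$
Finite precision contributes at most $1/(4T)+1/(8T)$. The total is less than $1/(2T)$. □

### 5.2. Oblivious Audited Roulette

Define a register $\rho_s\in\mathbb F_2^3$ whose bit $h$ is $1$ exactly when audit $h$ is active, $u_h<s$ and $d_{J_h,u_h,k_h}=1$. For $\rho\in\mathbb F_2^3$, let $\iota_s(\rho)=I_{s,j}$, where $j$ is least such that no set bit $h$ of $\rho$ has $(s_h,j_h)=(s,j)$. Audited roulette follows expert $\iota_s(\rho_s)$.

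The parties will know only $v_s=\rho_s+\mu_s$, where $\mu_s$ is a hidden mask. They prepare for all eight values of $v_s$, as in the one-time truth tables of Ishai et al. (2013). For $v\in\mathbb F_2^3$, $l\le w$ and $h\le3$, define the forms
$$f_{s,v,l}=\text{bit $l$ of the prediction of expert }\iota_s(v+\mu_s),$$
$$F_{s,h}=\mathbf 1[h\le\nu,\ u_h=s]\;d_{J_h,s,k_h}+\mu_{s,h}+\mu_{s+1,h}.$$
The variables of $f_{s,v,l}$ are the $l$-th bits of the $N$ predictions at step $s$. Those of $F_{s,h}$ are the $N(w+1)$ loss bits of step $s$. All coefficients are determined before the block starts.

> **Before the block**
> 1. Each party $i$ sets $\mu_1^i=0$ and draws uniform $\mu_2^i,\dots,\mu_{B+1}^i\in\mathbb F_2^3$. Let $\mu_s=\sum_i\mu_s^i$.
> 2. Using Lemma 3, the parties draw the candidates and audits in secret. Their only outputs are independent tickets for all the forms above. They set $v_1=0$.
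>
> **At step $s$**
>
> 3. They evaluate $f_{s,v_s,1},\dots,f_{s,v_s,w}$, which gives the learner its prediction.
> 4. After the outcome is announced, they evaluate $F_{s,1},F_{s,2},F_{s,3}$. The learner adds the results to $v_s$ and sends the sum $v_{s+1}$ to everyone.

*Figure 2.* Oblivious audited roulette for one block.

**Lemma 6.** *Figure 2 produces the predictions of Figure 1. For some $b=O(\log NT)$, its second line can be implemented with*
$$S_0=O(Nb^2+w+\sqrt B),\qquad S_1=O(Nw+b\log N).$$

*Proof.* The value of $F_{s,h}$ is bit $h$ of $\rho_s+\rho_{s+1}+\mu_s+\mu_{s+1}$. By induction $v_s=\rho_s+\mu_s$, which proves the first claim.

*Weights.* Each expert inputs its current weight $e^{-\eta\tilde L}$ to $\mathcal C_0$ in floating point, with a $b$-bit mantissa and an $O(b)$-bit exponent. The circuit aligns the weights with the largest one. This gives integers $W_i$ that are proportional to the weights up to additive error $O(1)$, the largest of which has $b$ bits. It then computes
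$$\theta_i=\Big\lfloor2^b\sum_{l\le i}W_l\Big/\sum_{l\le N}W_l\Big\rfloor.$$
Schoolbook arithmetic takes $O(Nb^2)$ gates. If $U$ is uniform on $\{0,\dots,2^b-1\}$, the least $i$ with $U<\theta_i$ has a law within $O(N2^{-b})$ of $p_1$. Since $B\le T$, some $b=O(\log NT)$ gives the required precision.

*Drawing a candidate.* We find this $i$ by binary search, keeping the indicator vector of the current node. At depth $l$, fetching the threshold takes $b+1$ inner products, comparing it with $U$ takes $O(b)$ gates, and extending the indicator takes $2^l$ products. The indicator vector of a candidate thus costs $O(N+b\log N)$ gates.

*The rest of $\mathcal C_0$.* The circuit draws $\min(\nu,3)$, the audits and the indicator vectors of the $k_h$, using $O(b+w)$ gates. It draws three candidates $J_1,J_2,J_3$, reusing an earlier one whenever $(s_h,j_h)$ repeats. It splits the binary expansions of $s_h-1$ and $u_h-1$ into halves and computes the indicator vector of each half, using $O(\sqrt B)$ gates.

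*Copy $s$ of $\mathcal C_1$.* Each test $s_h=s$ or $u_h=s$ takes two inner products with public constants and one further product. The copy draws four candidates and replaces $I_{s,j}$ by $J_h$ if $(s_h,j_h)=(s,j)$. Given the audits, all $4B$ candidates are then independent and have the required law.

The copy reads the $6n$ bits $\mu^i_s,\mu^i_{s+1}$. It computes the eight indicator vectors of $\iota_s(v+\mu_s)$ with $O(N)$ gates, and the coefficients of the $F_{s,h}$ with $O(Nw)$ gates. Finally, it produces $8w$ tickets of size $O(N)$ and three of size $O(Nw)$. □

### 5.3. Secure Exponential Weighting with Perfect Privacy

Our protocol runs Figure 2 on each block with fresh randomness. In its *lazy variant*, four candidates are drawn once, in $\mathcal C_0$, and serve at every step of the block. Thus $I_{s,j}=I_{1,j}$ in that variant.

**Theorem 1.** *For every $1\le\tau<n/2$, the protocol and its lazy variant are perfectly $\tau$-private.*

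*Proof.* By Lemma 3, we may let a trusted party issue the tickets. Fix the input, and condition on the candidates, audits and mask shares of all blocks. This fixes $Z$, the values $v_s$ and all forms, and the tickets are independent. The values $v_s$ determine which forms are evaluated. The results are the bits of $Z$ and of the sums $v_s+v_{s+1}$.

By Lemma 4, the conditional law of a coalition's view therefore depends only on $(x_C,y,Z_C)$, its mask shares and the values $v_s$.

Now remove the conditioning on the mask shares. The sequence $Z$ stays fixed. Every $\mu_s$ with $s\ge2$ contains an independent uniform share from outside the coalition. Hence the coalition's shares and the values $v_s$, for $s\ge2$, are jointly uniform. The simulator draws them uniformly and then samples the conditional law above. □

**Theorem 2.** *For every $T$, the regret of the protocol against adaptive environments is at most*
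$$\sqrt{(1/2+\varepsilon)\,T\ln N}+1.$$
*For $T\ge N^9$, its cost is*
$$O\Big(\frac{N}{n-2\tau}\,\big(Nw+\log N\log T\big)\Big).$$
*The lazy variant has the same regret bound against oblivious environments, and for $T\ge N^9$ its cost is $O(N^2w/(n-2\tau))$.*

*Proof.* Consider the sum of $\ell(\hat y_t,y_t)-\langle p_t,\ell_t\rangle$ over a block of length $B'\le B$. It lies in $[-B',B']$ and has mean zero for the learner who draws from $p_t$. By Lemma 5, its mean in our protocol is at most $B'/T$. All blocks together contribute at most $1$.

Next, $p_{i,t}\propto p^*_{i,t}e^{a_i}$ with $a_i\in[0,\eta\varepsilon]$. For $0\le\lambda\le1$, consider the distribution proportional to $p^*_{i,t}e^{\lambda a_i}$. The derivative of its mean loss in $\lambda$ is the covariance of $a_i$ and $\ell_{i,t}$. By the Cauchy–Schwarz inequality, this is at most $\eta\varepsilon/4$. Together with (1), we obtain regret at most
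$$\frac{\ln N}{\eta}+\frac{\eta T}{8}+\frac{\eta\varepsilon T}{4}+1=\sqrt{(1/2+\varepsilon)T\ln N}+1.$$

Lines 3 and 4 of Figure 2 use $O(Nw)$ bits per step, and there are at most $2T/B$ blocks. By Lemmas 3 and 6, the cost is
$$O\Big(\frac Ng(Nw+b\log N)+\frac{(Nb^2+Nw+\sqrt B)\,N\log N}{B}\Big).$$
If $T\ge N^9$, then $b=O(\log T)$ and $T^{1/8}\ge NT^{1/72}$. So (3) gives $B=\Omega(Nb^2\log N)$, and the second term is $O(Nw)$.

In the lazy variant $\mathcal C_1$ draws no candidates, so $S_1=O(Nw)$. On a fixed input, reusing the candidates leaves the law of each individual prediction unchanged. The regret is therefore unchanged as well. □

**Remark 1.** By Lemma 5, the whole output sequence of the main protocol is within total variation $1/B$ of exponential weighting with fresh draws from $p_t$. Up to this error, its output reveals exactly what the output of that algorithm reveals.

**Application to the Examples.** Take binary predictions, the zero-one loss, $\tau\le0.49n$ and $N^9\le T\le2^{N/\log N}$. The regret against adaptive environments is at most $\sqrt{(T/2)\ln N}+1$, whose leading term is half that of Sakuma and Arai. Privacy is perfect, and the total communication is $O(1)$ bits per expert per step.

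## 6. Lower Bounds and Discussion

The next theorem makes no assumption about the prediction algorithm. The learner need not even follow an expert.

**Theorem 3.** *Consider the zero-one loss, and let $T$ exceed a sufficiently large absolute constant. Suppose a protocol is $(\tau,\delta)$-private with $\tau\ge1$ and $\delta\le10^{-4}$, and has regret at most $R$ on every fixed input.*

*(a) If $R\le10^{-4}T$, then $\tau<n/2$.*

*(b) If $R\le10^{-4}T$, its cost is $\Omega(N\log Y)$.*

*(c) If $R\le10^{-4}T/N$ and $Y\ge2N$, its cost is $\Omega\big(N^2\log(Y/N)/(n-2\tau)\big)$.*

The proof is in the Appendix. For sufficiently large $T\ge N^9$,
$$\sqrt{(T/2)\ln N}+1\le\sqrt{2T\ln N}\le10^{-4}T/N.$$
Taking $w=\lceil\log Y\rceil$, we obtain the following.

**Corollary 1.** *Fix $c>0$. Let $1\le\tau<n/2$, and suppose that $\tau\le(1/2-c)n$ or $Y\ge2N^{1+c}$. Let $T\ge N^9$ exceed an absolute constant. For the zero-one loss and oblivious environments, the least cost of a perfectly $\tau$-private protocol with regret at most $\sqrt{2T\ln N}$ is*
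$$\Theta_c\Big(\frac{N^2\log Y}{n-2\tau}\Big).$$
*The same holds for adaptive environments if also $T\le Y^{N/\log N}$.*

The bounds do not match when $Y$ is small and $\tau/n$ tends to $1/2$. We also do not know whether adaptive environments require the term $\log N\log T$. The constants and the threshold $N^9$ have not been optimized, and we make no claim about practical running time.

## 7. Conclusion

The regret of full-information exponential weighting can be attained in the private information model with perfect privacy against any minority. If the minority is bounded away from one half, then for the horizons of Corollary 1 the communication is within a constant factor of sending the predictions in the clear. Closer to one half, the overhead is of order $n/(n-2\tau)$, and for large outcome spaces no prediction algorithm avoids it. Achieving these costs against parties who deviate from the protocol remains open.

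## References

Asi, H., Feldman, V., Kale, S., Koren, T., Singhal, M., and Talwar, K. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

Beaver, D. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.

Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

Canetti, R. Security and composition of multiparty cryptographic protocols. *Journal of Cryptology*, 13(1), 2000.

Cascudo, I., Cramer, R., Xing, C., and Yuan, C. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*, 2018.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chor, B. and Kushilevitz, E. A zero-one law for Boolean privacy. *SIAM Journal on Discrete Mathematics*, 4(1), 1991.

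Damgård, I. and Nielsen, J. B. Scalable and unconditionally secure multiparty computation. In *CRYPTO*, 2007.

Damgård, I., Larsen, K. G., and Nielsen, J. B. Communication lower bounds for statistically secure MPC, with or without preprocessing. In *CRYPTO*, 2019.

Damgård, I., Li, B., and Schwartzbach, N. I. More communication lower bounds for information-theoretic MPC. In *ITC*, 2021.

Data, D., Prabhakaran, V. M., and Prabhakaran, M. M. Communication and randomness lower bounds for secure computation. *IEEE Transactions on Information Theory*, 62(7), 2016.

Escudero, D., Goyal, V., Polychroniadou, A., and Song, Y. TurboPack: Honest majority MPC with constant online communication. In *CCS*, 2022.

Franklin, M. and Yung, M. Communication complexity of secure computation. In *STOC*, 1992.

Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

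Goyal, V., Polychroniadou, A., and Song, Y. Unconditional communication-efficient MPC via Hall's marriage theorem. In *CRYPTO*, 2021.

Hu, Z., Yang, K., and Yu, Y. Unconditionally secure MPC for Boolean circuits with constant online communication. Cryptology ePrint Archive 2024/015, 2024.

Ishai, Y., Kushilevitz, E., Meldgaard, S., Orlandi, C., and Paskin-Cherniavsky, A. On the power of correlated randomness in secure computation. In *TCC*, 2013.

Polychroniadou, A. and Song, Y. Constant-overhead unconditionally secure multiparty computation over binary fields. In *EUROCRYPT*, 2021.

Sakuma, J. and Arai, H. Online prediction with privacy. In *ICML*, 2010.

## Appendix: Proof of Theorem 3

We partition the parties into groups, as in Chor and Kushilevitz (1991) and Damgård et al. (2019). The observation that a party's transcripts must determine its influence on the output appears in Data et al. (2016). Our task is to show that small regret forces this influence to be large. We use two standard facts.

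**Cuts.** For a set $A$ of experts, let $\Pi_A$ be the transcripts of the channels with exactly one end in $A$. Let $x_{-A}$ be the predictions of the other experts. On a fixed input, the event $\Pi_A=\pi$ is the intersection of a condition on the coins of $A$ and a condition on the remaining coins. The second condition, and the resulting value of $Z$, involve only those remaining coins and $(\pi,x_{-A},y)$. So the conditional law of $Z$ is a function $Q_A(\pi,x_{-A},y)$ that does not involve $x_A$. We define it arbitrarily on impossible arguments.

**Balls.** Write $\mathrm{dist}$ for Hamming distance. For $K\ge2$ and $\lambda\le1/2$, a ball of radius $\lambda m$ in $[K]^m$ has at most $K^{(H_2(\lambda)+\lambda)m}$ points, where $H_2$ is the binary entropy. This is at most $K^{m/2}$ for $\lambda=1/16$, and at most $K^{0.08m}$ for $\lambda=1/128$.

### Part (a)

Suppose $\tau\ge n/2$. Let $A$ consist of $\lfloor n/2\rfloor$ experts, and let $C$ be its complement. Both sets have size at most $\tau$, and $C$ contains the learner and at least one expert.

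Draw a uniform $a\in\mathcal Y^T$ and an independent uniform subset $D\subseteq[T]$. Let $y_t=a_t$ for $t\notin D$, and let $y_t$ be a fresh uniform symbol for $t\in D$. The experts in $A$ predict $a$. In World 1, the other experts always predict $1$. In World 2, they predict $y$.

In World 1, the pair $(a_t,\hat y_t)$ is independent of the event $t\in D$ and of the fresh symbol. Hence
$$\Pr[a_t=y_t]-\Pr[\hat y_t=y_t]=\tfrac12\Pr[\hat y_t\ne a_t],$$
so $\mathbb E\,\mathrm{dist}(Z,a)\le2R$. Draw a guess $\hat a\sim Q_A(\Pi_A,\mathbf 1,y)$. The pairs $(a,\hat a)$ and $(a,Z)$ have the same law. Thus $\mathrm{dist}(\hat a,a)\le T/64$ with probability at least $1-128R/T$.

Apply the same guessing rule in World 2. By privacy against $A$, the law of $(a,y,\Pi_A)$ changes by at most $2\delta$. Some expert is now perfect, so $\mathrm{dist}(Z,y)\le T/128$ except with probability $128R/T$. By privacy against $C$, we may replace $\Pi_A$ by a simulation from $(y,Z)$, at a further loss of $\delta$. In the simulated experiment,
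$$\Pr\big[\mathrm{dist}(\hat a,a)\le T/64,\ \mathrm{dist}(Z,y)\le T/128\big]\ge1-256R/T-3\delta>0.9.\tag{4}$$

Now condition on $y$, $D$, the simulator's coins and the coins used to draw $\hat a$. The restriction of $a$ to $D$ is still uniform. As $Z$ ranges over the ball of radius $T/128$ around $y$, the guess takes at most $Y^{0.08T}$ values. If $|D|\ge T/4$, each of them is within $T/64\le|D|/16$ of $a$ with probability at most $Y^{-T/8}$. Hoeffding's inequality gives $\Pr[|D|<T/4]\le e^{-T/8}$. The probability in (4) is therefore at most $Y^{-0.045T}+e^{-T/8}$, a contradiction for large $T$.

### Part (b)

Let $y$ be uniform on $\mathcal Y^T$, and put $L=(T/4)\log Y$. First let expert $i$ predict $y$ while the others always predict $1$.

Fix the coins of all parties other than $i$, and a value $\pi$ of $\Pi_{\{i\}}$. Running those parties against the messages in $\pi$ defines a deterministic rule for predicting $y_t$ from earlier outcomes. If the run becomes inconsistent with $\pi$, let the rule predict $1$ from then on.

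For any such rule, the map $y\mapsto(y_t-\hat y_t\bmod Y)_t$ is a bijection. The rule thus makes at most $T/16$ mistakes with probability at most $Y^{-T/2}$. A union bound over $\pi$ and Markov's inequality give
$$\Pr\big[|\Pi_{\{i\}}|\le L\big]\le2^LY^{-T/2}+16R/T.$$

Now let every expert predict $y$. By privacy against $\{i\}$, this probability increases by at most $2\delta$, so it stays below $1/2$. Under this single input distribution, $\mathbb E|\Pi_{\{i\}}|\ge L/2$ for every $i$. Summing over $i$ counts each channel at most twice, so the cost is at least $(N\log Y)/16$.

### Part (c)

By (a), $g=n-2\tau\ge1$. If $\tau<n/4$ or $N$ is below an absolute constant, then $N/g=O(1)$ and (b) suffices. So assume that $\tau\ge n/4$ and that $N$ is large.

*Small regret forces the learner to give weight to every expert.* Let $K=\lfloor Y/N\rfloor\ge2$, and choose disjoint sets $\mathcal Y_1,\dots,\mathcal Y_N\subseteq\mathcal Y$ of size $K$. Draw all predictions $y_{i,t}\in\mathcal Y_i$ independently and uniformly.

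Define the outcomes recursively. Let $q_t$ be the law of $\hat y_t$ on the input constructed so far. Let $y_t$ be a symbol among $y_{1,t},\dots,y_{N,t}$ of least $q_t$-probability, with ties broken by index. Call this probability $m_t$, and note that $m_t\le1/N$. The construction does not look at the protocol's coins, so $y$ is a function of $x$.

For each $x$, some expert is correct at least $T/N$ times, while the learner is correct $\sum_tm_t$ times in expectation. Let $U_t$ be the uniform law on $\{y_{1,t},\dots,y_{N,t}\}$. Then
$$\sum_t\mathrm{TV}(q_t,U_t)\le\sum_t(1-Nm_t)\le NR.\tag{5}$$

*The transcripts across a cut determine most predictions.* Partition the parties into a set $A$ of $\tau$ experts, a set $M$ of $g$ experts, and a set $C$ of $\tau$ parties that includes the learner. Let $q_t'$ be the $t$-th marginal of $Q_A(\Pi_A,x_{-A},y)$.

On each fixed input, privacy against $A$ puts the law of $(\Pi_A,Z)$ within $2\delta$ of the product of its marginals. Therefore $\mathbb E\,\mathrm{TV}(q_t',q_t)\le2\delta$.

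For $i\in A$, guess that $y_{i,t}$ is the element of $\mathcal Y_i$ with the largest $q'_t$-probability, again breaking ties by index. If the guess is wrong, then $\mathcal Y_i$ contributes at least $1/N$ to $\|q_t'-U_t\|_1$. By (5), the expected number of wrong guesses is at most
$$2N(NR+2\delta T)\le24\cdot10^{-4}\,\tau T.$$
With probability at least $0.96$, at most $\tau T/16$ of the $\tau T$ guesses are wrong.

*The channels between $A$ and $M$ must carry this information.* Write $\Pi_A=(\Pi_{AM},\Pi_{AC})$ and put $L=(\tau T/4)\log K$. Let $\mathcal E$ be the event that, for some joint transcript $\pi$ of length at most $L$, the guess computed from $(\pi,\Pi_{AC},x_{-A},y)$ is within distance $\tau T/16$ of $x_A$. We have shown that
$$\Pr[\mathcal E]\ge\Pr\big[|\Pi_{AM}|\le L\big]-0.04.$$

Replace $\Pi_{AC}$ by its simulation from $(x_C,y,Z)$. This changes $\Pr[\mathcal E]$ by at most $\delta$. Condition on $x_{-A}$ and the simulator's coins, which leaves $x_A$ uniform. The guess is now determined by $(\pi,y,Z)$, so it lies in a fixed list of at most $2^LY^{2T}$ strings. Hence the simulated probability of $\mathcal E$ is at most
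$$2^LY^{2T}K^{-\tau T/2}=\big(Y^2K^{-\tau/4}\big)^T\le\tfrac14.$$
The last inequality holds for large $N$, because $Y<2NK$, $K\ge2$ and $\tau\ge N/4$. It follows that $\Pr[|\Pi_{AM}|\le L]\le1/2$, and so $\mathbb E|\Pi_{AM}|\ge L/2$.

*Averaging.* The input distribution does not depend on the partition. Choose the disjoint sets $A$ and $M$ uniformly among the experts. A channel between two experts joins $A$ to $M$ with probability $2\tau g/(N(N-1))$. The cost is therefore at least
$$\frac1T\cdot\frac{N(N-1)}{2\tau g}\cdot\frac L2=\frac{N(N-1)\log K}{16g}.$$
Since $\log K\ge\frac12\log(Y/N)$, this proves (c). □
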